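# A One-Budget Proof of the Oracle Property for Discriminative Feature Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative feature localization explains a blackbox model through the smallest disruption of its input that causes a prescribed loss of accuracy. Dai, Shen, Chen, Li and Pan (2023) support this procedure with an oracle property: the estimated disruption budget approaches the optimal one, with an exponential tail bound. In this article, we give a short, self-contained proof. The estimated budget is never too small, and it is too large only if the fit at one deterministic budget misses the target. The argument needs no continuity, no boundary lemmas and no appeal to Talagrand's inequality. The accompanying uniform bound for the generalized partial $R^2$ takes one further line. We keep a scale factor that the original proof introduces and the original statements omit. The printed thresholds follow after normalizing the loss, and examples show that our qualifications on the constants are necessary.

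## 1. Introduction

An explanation of a prediction rule is most useful when the features it highlights are both important and few. Dai et al. (2023), hereafter DSCLP, measure importance by a generalized partial $R^2$ and size by an $L_1$ budget. Their method fits a localizer at each budget and keeps the first one that reaches a target $R^2$.

### 1.1. Motivation: the oracle property as a first-passage problem

The main guarantee of DSCLP is their Theorem 4.2, the oracle property. It compares the selected budget $\widehat\tau$ with the least budget $\tau^0$ at which any localizer reaches the target. They derive it from their Theorem 4.1, which controls the shortfall in $R^2$ at all budgets simultaneously. (Numbering refers to the arXiv version.)

Since $\widehat\tau$ is random, simultaneous control appears to be needed. However, $\widehat\tau$ is the *first* successful budget. No budget below $\tau^0$ can succeed, and success at one fixed $t>\tau^0$ already gives $\widehat\tau\le t$. It therefore suffices to study a single fit.

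### 1.2. Prior work and our contributions

The only earlier proof known to us is in Appendix D of DSCLP. It has three stages. First, symmetrization and the inequality of Talagrand (1996) give the uniform $R^2$ bound, using a positive lower bound on the risks of all fitted localizers. Second, two lemmas place the empirical and population solutions on the boundaries of their constraints. Third, the uniform bound is applied to each tail of $\widehat\tau$, once at $\widehat\tau$ and once at the random midpoint $(\tau^0+\widehat\tau)/2$.

The tools we use are classical. Reducing a first passage to one fixed point is the usual way to bound sample quantiles (Serfling, 1980, Section 2.3.2), and Bates et al. (2021) use a similar reduction to calibrate prediction sets. Aravkin, Burke and Friedlander (2013) study the exchange of objective and constraint that underlies $\tau^0$. Our Lemma 3.2 is the standard excess-risk bound (Bartlett and Mendelson, 2002; Koltchinskii, 2006). It rests on symmetrization (Giné and Zinn, 1984) and bounded differences (Hoeffding, 1963; Azuma, 1967; McDiarmid, 1989). We claim no novelty for it, and prove it so that no step rests on a citation.

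Substituting bounded differences for Talagrand's inequality would simplify only the first stage above. Our contributions concern the rest.

- We replace the passage through the uniform $R^2$ bound, the boundary lemmas and the two tail estimates by one deterministic comparison, Lemma 3.1.
- We obtain the oracle property without continuity and without a lower bound on fitted risks. The error is one-sided, and consistency needs no concentration inequality.
- We make the constants explicit. Appendix A shows that the printed statements are false without the qualifications we attach to them.

## 2. Generalized partial $R^2$ and effective localizers

This section recalls the framework of DSCLP. Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$, where $X\in[0,1]^p$. The learner $d$ is fixed; if it was trained on independent data, we condition on those data. Let $\mathcal H_b$ be a class of localizers $\delta:\mathbb R^p\to[-1,1]^p$, with sizes $J(\delta)=\sup_x\|\delta(x)\|_1\le p$. For a loss $L$, write

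$$
f_\delta(Z)=L\big(d(X-\delta(X)),Y\big),\qquad l(\delta)=\mathbb E f_\delta(Z),\qquad L_n(\delta)=\frac1n\sum_{i=1}^n f_\delta(Z_i).
$$

Assume that $0\le f_\delta\le U$ for all $\delta\in\mathcal H_b$, and that $l_0=\mathbb E L(d(X),Y)$ is positive and finite.

**Definition 2.1 (Effective localizer).** The generalized partial $R^2$ is $R^2(\delta)=1-l_0/l(\delta)$, read as $-\infty$ if $l(\delta)=0$. Given an attainable target $r^2\in[0,1)$, an *effective $r^2$-discriminative localizer* $\delta^0$ minimizes $J$ over $\{\delta\in\mathcal H_b:R^2(\delta)\ge r^2\}$.

For a budget $\tau\in(0,p]$, let $\delta^0_\tau$ and $\widehat\delta_\tau$ maximize $l$ and $L_n$, respectively, over $\{\delta\in\mathcal H_b:J(\delta)\le\tau\}$. Put

$$
\rho(\tau)=R^2(\delta^0_\tau),\qquad \tau^0=J(\delta^0),\qquad \widehat\tau=\min\{\tau\in(0,p]:R^2(\widehat\delta_\tau)\ge r^2\}.
$$

As in DSCLP, these extrema are taken to exist, with $\tau^0>0$, and all random quantities are taken to be measurable. The function $\rho$ is nondecreasing, and $\rho(\tau)\ge r^2$ exactly when some localizer of size at most $\tau$ reaches the target. Hence $\tau^0=\min\{\tau:\rho(\tau)\ge r^2\}$, which is their definition of $\tau^0$.

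We call ties *consistently broken* if $\widehat\delta_{\tau'}=\widehat\delta_\tau$ whenever $\tau'=J(\widehat\delta_\tau)>0$. This is automatic for unique maximizers, and DSCLP use it in proving their Lemma D.1. Our tail bounds do not require it.

Finally, with independent random signs $\eta_i$, the Rademacher complexity is

$$
\kappa_n=\mathbb E\sup_{\delta\in\mathcal H_b}\Big|\frac1n\sum_{i=1}^n\eta_i f_\delta(Z_i)\Big|.
$$

DSCLP print the absolute value inside the sum. That quantity is at least as large, so our results cover both readings.

## 3. Methods

Both steps of the argument concern the regret $e(\tau)=l(\delta^0_\tau)-l(\widehat\delta_\tau)\ge0$. All proofs are in Appendix B.

### 3.1. Reduction to one budget

Set $a=(1-r^2)^2/l_0$. This is the slope of $R^2$, as a function of the risk, at the target level.

**Lemma 3.1 (One budget).** *For every sample:*

(i) *$\tau^0\le J(\widehat\delta_{\widehat\tau})\le\widehat\tau$, and the second inequality is an equality if ties are consistently broken;*

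(ii) *if $\tau^0\le t<\widehat\tau$, then $\rho(t)-r^2<a\,e(t)$.*

### 3.2. A bound on the regret

Let $G=L_n-l$ and $W=\sup_{\mathcal H_b}G+\sup_{\mathcal H_b}(-G)$.

**Lemma 3.2 (Regret).** *We have $e(\tau)\le W$ for all $\tau$, and $\mathbb EW\le4\kappa_n$. Moreover,*

$$
\mathbb P(W\ge x)\le\exp\Big(-\frac{nx^2}{32U^2}\Big)\qquad\text{for }x\ge8\kappa_n. \tag{1}
$$

## 4. Theoretical guarantee

We state the two guarantees in their original order, although the second no longer depends on the first. The first involves the constant $a_0$ from the proof in DSCLP, which exists when the risks are bounded away from zero, as that proof takes them to be.

**Theorem 4.1 (Asymptotics of $R^2$).** *Suppose that, almost surely, $l_0\le a_0\,l(\delta^0_\tau)\,l(\widehat\delta_\tau)$ for all $\tau$. Then, for $\varepsilon_n\ge8a_0\kappa_n$,*

$$
\mathbb P\Big(\sup_{0<\tau\le p}\big\{R^2(\delta^0_\tau)-R^2(\widehat\delta_\tau)\big\}\ge\varepsilon_n\Big)\le\exp\Big(-\frac{n\varepsilon_n^2}{32a_0^2U^2}\Big). \tag{2}
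$$

*In particular, the supremum is $O_p(\max(\kappa_n,n^{-1/2}))$. If instead we only assume $0\in\mathcal H_b$, then (2) holds with $a_0=2/l_0$ whenever $8a_0\kappa_n\le\varepsilon_n\le1$.*

The oracle property uses Assumption A of DSCLP, with its continuity requirement deleted.

**Assumption A (Separation).** There are $c_0,\alpha,\mu_0>0$ such that, for $0<\mu\le\mu_0$, the inequality $|\rho(\tau_1)-\rho(\tau_2)|\le c_0\mu^\alpha$ implies $|\tau_1-\tau_2|\le\mu$.

**Theorem 4.2 (Oracle property).** *Under Assumption A, if $0<\mu\le\mu_0$ and $c_0\mu^\alpha\ge8a\kappa_n$, then*

$$
\mathbb P\big(\tau^0\le J(\widehat\delta_{\widehat\tau})\le\widehat\tau\le\tau^0+\mu\big)\ge1-\exp\Big(-\frac{nc_0^2\mu^{2\alpha}}{32a^2U^2}\Big). \tag{3}
$$

*Consequently, there is a constant $K'$, independent of $n$ and $\omega_n$, such that for $\omega_n\ge2(8a\kappa_n/c_0)^{1/\alpha}$,*

$$
\mathbb P\big(|J(\widehat\delta_{\widehat\tau})-J(\delta^0)|\ge\omega_n\big)\le\mathbb P\big(|\widehat\tau-\tau^0|\ge\omega_n\big)\le K'\exp\Big(-\frac{n\omega_n^{2\alpha}}{K'U^2}\Big), \tag{4}
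$$

*provided that $8a\kappa_n\le c_0\mu_0^\alpha$. This proviso is automatic if $\omega_n\le2\mu_0$, and can be dropped if $\kappa_n\to0$. The two probabilities in (4) are equal when ties are consistently broken. If $\kappa_n\to0$, then both $\widehat\tau$ and $J(\widehat\delta_{\widehat\tau})$ converge in probability to $J(\delta^0)$.*

Since $R^2(\widehat\delta_{\widehat\tau})\ge r^2$ by construction, the last assertion says that the estimated localizer is asymptotically effective.

**Comparison with the printed statements.** Multiplying $L$ by $s>0$ leaves $R^2$, the localizers, the budgets and Assumption A unchanged. It multiplies $\kappa_n$ and $U$ by $s$, and divides $a_0$ and $a$ by $s$. We may therefore choose the unit of loss so that $a_0,a\le1$. In that unit, (2) and (4) give the bounds of DSCLP at their printed thresholds

$$
\varepsilon_n\ge8\kappa_n,\qquad \omega_n\ge2(8\kappa_n/c_0)^{1/\alpha},
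$$

with $K=32$ in their Theorem 4.1.

Three qualifications are thus made explicit: the scale of the loss, the proviso arising from the range $\mu\le\mu_0$, and the dependence of $K'$ on the constants of the problem. DSCLP call $K'$ universal, although the exponents in their proof also contain a constant from Assumption A. Appendix A shows that none of the three can simply be deleted.

## 5. Discussion

The proof separates the definition of the selected budget from the statistical analysis of a fit. By Lemma 3.1, any regret bound at a fixed budget transfers to $\widehat\tau$, including localized bounds that are not uniform in $\tau$. Even a first moment is enough: (6) below and Markov's inequality give

$$
\mathbb P(\widehat\tau>\tau^0+\mu)\le\frac{4a\kappa_n}{c_0\mu^\alpha},\qquad 0<\mu\le\mu_0.
$$

So concentration is needed only for the exponential tail. Like the original theorem, our result concerns selection by the population $R^2$. Selection by a test-sample estimate adds a further error, and can then fall below $\tau^0$.

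## Appendix A. Necessity of the qualifications

Throughout this appendix, $p=1$, $X$ is uniform on $[0,1]$, $Y=X$ and $d(x)=x$. Write $h(u,y)=\min(|u-y|,1)$.

**Scale of the loss.** Let $L=s(1+h)$, and let $\mathcal H_b$ consist of all Borel maps into $[0,1]$. Then $f_\delta=s(1+\delta(X))$, $l_0=s$ and $\kappa_n\le2s$. Also $\rho(\tau)=\tau/(1+\tau)$, so $\rho'\ge1/4$.

The function equal to $\tau$ at the sample points and to $\tau/2$ elsewhere is an empirical maximizer, with $R^2(\widehat\delta_\tau)=\rho(\tau/2)$. For $r^2=1/5$ and every sample,

$$
\tau^0=\tfrac14,\qquad\widehat\tau=\tfrac12,\qquad\rho(1)-R^2(\widehat\delta_1)=\tfrac16. \tag{5}
$$

Take $s=1/512$, $U=\alpha=\mu_0=1$ and $c_0=1/4$. The printed thresholds admit $\varepsilon_n=1/6$ and $\omega_n=1/4$. By (5), both error events have probability one for every $n$. Both printed bounds therefore fail without the scale factor, whatever the constants $K$ and $K'$.

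**Range of Assumption A.** In the same example, take $s=1$ and $U=2$, so that $a\le1$. Assumption A holds with $\alpha=2$, $\mu_0=2^{-12}$ and $c_0=2^{10}$, because $c_0\mu^2\le\mu/4$ for $\mu\le\mu_0$. The printed threshold again admits $\omega_n=1/4$. By (5), the bound (4) fails if the proviso is deleted with no assumption on $\kappa_n$.

**Dependence of $K'$ on $c_0$.** Let $\mathcal H_b$ consist of the constants in $[-1,1]$, and put $\sigma(y)=\operatorname{sign}(y-1/2)$. For $0<c\le1$, define

$$
L(u,y)=\begin{cases}2+c\,h(u,y),&u\le y,\\ 2+c\,h(u,y)/2+\sigma(y),&u>y.\end{cases}
$$

Then $U=4$ is valid, $l_0=2$, $\kappa_n\le4/\sqrt n$ and $\rho(\tau)=c\tau/(2+c\tau)$. Assumption A holds with $\alpha=\mu_0=1$ and $c_0=2c/9$. Take $r^2=\rho(1/4)$, and break ties in favor of positive localizers.

On the event $n^{-1}\sum_i\sigma(Y_i)>c/2$, we have $\widehat\delta_\tau=-\tau$ for all $\tau$, and hence $\widehat\tau-\tau^0=1/4$. For large $n$, choose $c=1152/\sqrt n$. The printed threshold admits $\omega_n=1/4$, while the probability of this event has a positive limit by the central limit theorem. A constant $K'$ valid for all these problems would force that limit to be zero.

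## Appendix B. Technical proofs

**Proof of Lemma 3.1.** The localizer $\widehat\delta_{\widehat\tau}$ reaches the target, so its size is at least $\tau^0$. It obeys its budget, so its size is at most $\widehat\tau$. With consistent ties, its size is itself a successful budget, and so is at least $\widehat\tau$. This gives (i).

For (ii), a localizer reaches the target exactly when its risk is at least $b=l_0/(1-r^2)$. Thus $\tau^0\le t<\widehat\tau$ gives $l(\widehat\delta_t)<b\le l(\delta^0_t)$, and

$$
\rho(t)-r^2=\frac{l_0\,(l(\delta^0_t)-b)}{b\,l(\delta^0_t)}\le\frac{l_0}{b^2}\big(l(\delta^0_t)-b\big)<a\,e(t).\qquad\square
$$

**Proof of Lemma 3.2.** Since $L_n(\widehat\delta_\tau)\ge L_n(\delta^0_\tau)$, we have $e(\tau)\le G(\widehat\delta_\tau)-G(\delta^0_\tau)\le W$.

Let $(Z_i')$ be an independent copy of the sample. Swapping any $Z_i$ with $Z_i'$ preserves the joint law. Jensen's inequality therefore gives, for either sign,

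$$
\mathbb E\sup_\delta\big(\pm G(\delta)\big)\le\mathbb E\sup_\delta\frac1n\sum_{i=1}^n\eta_i\big(f_\delta(Z_i)-f_\delta(Z_i')\big)\le2\kappa_n.
$$

Hence $\mathbb EW\le4\kappa_n$.

Changing one observation changes $W$ by at most $c=2U/n$. By independence, the increments

$$
V_i=\mathbb E(W\mid Z_1,\dots,Z_i)-\mathbb E(W\mid Z_1,\dots,Z_{i-1})
$$

satisfy $|V_i|\le c$, and they have conditional mean zero. Bounding $v\mapsto e^{\lambda v}$ by its chord on $[-c,c]$ gives

$$
\mathbb E(e^{\lambda V_i}\mid Z_1,\dots,Z_{i-1})\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}.
$$

Applying this for $i=n,\dots,1$ yields $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{2\lambda^2U^2/n}$. If $x\ge8\kappa_n$, then $x-\mathbb EW\ge x/2$. For $\lambda\ge0$, Markov's inequality now gives

$$
\mathbb P(W\ge x)\le\exp(-\lambda x/2+2\lambda^2U^2/n).
$$

The choice $\lambda=nx/(8U^2)$ is (1). $\square$

**Proof of Theorem 4.1.** For all $\tau$,

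$$
R^2(\delta^0_\tau)-R^2(\widehat\delta_\tau)=\frac{l_0\,e(\tau)}{l(\delta^0_\tau)\,l(\widehat\delta_\tau)}\le a_0W,
$$

so (1) with $x=\varepsilon_n/a_0$ gives (2). The rate follows by taking $\varepsilon_n$ to be a large multiple of $\max(\kappa_n,n^{-1/2})$.

If $0\in\mathcal H_b$ and $W<l_0\varepsilon_n/2\le l_0/2$, then $l(\delta^0_\tau)\ge l_0$ and $l(\widehat\delta_\tau)\ge l_0/2$. The display then holds with $a_0=2/l_0$, so the supremum is below $\varepsilon_n$. Again (1) gives (2). $\square$

**Proof of Theorem 4.2.** Fix $0<\mu\le\mu_0$ and put $t=\tau^0+\mu$. By Lemma 3.1(i), the event in (3) fails only if $\widehat\tau>t$, so we may assume $t<p$. For every $0<\mu'<\mu$, Assumption A and monotonicity give $\rho(t)-\rho(\tau^0)>c_0(\mu')^\alpha$. Since $\rho(\tau^0)\ge r^2$, it follows that $\rho(t)-r^2\ge c_0\mu^\alpha$. By Lemma 3.1(ii),

$$
\{\widehat\tau>t\}\subseteq\{e(t)>c_0\mu^\alpha/a\}. \tag{6}
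$$

Lemma 3.2 with $x=c_0\mu^\alpha/a$ proves (3), and convergence in probability follows when $\kappa_n\to0$.

It remains to rewrite (3) as (4). Lemma 3.1(i) gives the comparison of the two probabilities, including the case of equality. Only $0<\omega_n\le p$ needs attention. Under the proviso, (3) applies to $\mu=\min(\omega_n/2,\mu_0)$, which satisfies $\omega_n/\max(2,p/\mu_0)\le\mu<\omega_n$. Thus (4) holds for any

$$
K'\ge\max\big\{1,\ 32a^2c_0^{-2}\max(2,p/\mu_0)^{2\alpha}\big\}.
$$

If $\kappa_n\to0$, the proviso holds for all $n$ beyond some $n_0$. Taking also $K'\ge\max(3,n_0p^{2\alpha}/U^2)$ makes the right side of (4) at least one for $n\le n_0$. $\square$
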